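\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\ktc}{$(k,\tau)$-\textsc{center}}
\newcommand{\mktc}{\textsc{max}-$(k,\tau)$-\textsc{center}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Binary $k$-Center under a Hard Threshold: A Dichotomy and Tight Inapproximability for Complete Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ binary strings of length $m$, without missing entries, which are to be covered by $k$ centers; a center covers a string if the two agree on at least a $\tau$-fraction of the positions. Dargaj, Filos-Ratsikas and Goldberg left the complexity of this problem open on an interval of thresholds for every $k\ge2$. We complete the classification: for all fixed $k\geq 1$ and $\frac12<\tau<1$, it is NP-hard even to distinguish instances that one center covers from instances that no $k$ centers cover. When one center suffices, we find $\lceil\log_2(m+1)\rceil$ covering centers in polynomial time, and for these thresholds this is optimal up to a constant factor unless NP has quasi-polynomial-time algorithms. We also determine how well the maximum number of covered strings can be approximated. For every fixed $\epsilon>0$, a factor of $n^{1-\epsilon}$ is NP-hard to achieve when $\frac12<\tau<1$, and a factor of $2-\epsilon$ is NP-hard when $(k,\tau)=(1,\frac12)$; the other cases are known to be solvable exactly. In particular, unless $\mathrm{P}=\mathrm{NP}$, binary Close to Most Strings has no constant-factor approximation, which answers a question of Boucher et al.
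\end{abstract}

\section{Introduction}

We are given $n$ binary strings of length $m$, and we wish to summarize them by $k$ binary strings called \emph{centers}. A center \emph{covers} an input string if they agree on at least $\tau m$ positions, where $\tau$ is a fixed \emph{threshold}. \citet{DFG} introduced this problem under the name \ktc, also allowing the input strings to have missing entries.

\paragraph{Delegated Voting.} In their main application, a string lists the opinions of a voter on $m$ yes/no issues, a center is the platform of a delegate, and a voter is willing to delegate to anyone who shares a $\tau$-fraction of her opinions. \emph{Complete} strings, those with no missing entries, describe an electorate that has answered every question. One would like to know whether $k$ delegates can attract all voters and, failing that, how many voters they can attract.
\medskip

\citet{DFG} classified the problem for all $k$ and $\tau$ when entries may be missing. For complete strings and $k\geq2$, their Theorem~1 gives polynomial-time algorithms for $\tau\le\frac12$ and $\tau=1$, and NP-completeness for $\tau_k^\star<\tau<1$, where
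\[
\tau_2^\star=\frac23,\qquad
\tau_k^\star=\frac{5\lceil\frac{k-1}{2}\rceil-2}{6\lceil\frac{k-1}{2}\rceil-2}\quad (k\ge3).
\]
The interval $(\frac12,\tau_k^\star]$ is their main open question; for every $k\ge 2$ it contains the two-thirds majority. They also ask about the approximability of the maximization version with complete strings. We resolve both questions.

\subsection{Our Contributions}

Throughout, $\tau\in[0,1]$ is a fixed rational number, $d_H$ is the Hamming distance, and all strings are complete. The integer $k\ge1$ is fixed unless stated otherwise.

\begin{problem}[\ktc\ with complete strings]
\emph{Input:} a list of strings $x_1,\dots,x_n\in\{0,1\}^m$.
\emph{Question:} are there $y_1,\dots,y_k\in\{0,1\}^m$ with $\min_{l\in[k]}d_H(x_i,y_l)\le(1-\tau)m$ for every $i\in[n]$?
\end{problem}

In \mktc, we seek $k$ centers covering as many members of the list as possible. Table~\ref{table:summary} summarizes the classification of the two problems. Our main result closes the open interval, and does so with an arbitrarily large constant gap in the number of centers.

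\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc}
 & $\tau<\frac12$ & $\tau=\frac12$ & $\frac12<\tau<1$ & $\tau=1$\\ \hline
decision, $k=1$ & P & NP-complete & NP-complete & P\\
decision, $k\ge2$ & P & P & \textbf{NP-complete} & P\\ \hline
maximization, $k=1$ & exact & $\boldsymbol{2-\epsilon}$ & $\boldsymbol{n^{1-\epsilon}}$ & exact\\
maximization, $k\ge2$ & exact & exact & $\boldsymbol{n^{1-\epsilon}}$ & exact
\end{tabular}
\caption{The classification for complete strings. The displayed factors are NP-hard to achieve, and ``exact'' means solvable in polynomial time. Bold entries are new; the bold decision entry was known for $\tau>\tau_k^\star$.}
\label{table:summary}
\end{table}

\begin{theorem}\label{thm:main}
\ktc\ with complete strings is NP-complete if $\frac12<\tau<1$ or $(k,\tau)=(1,\frac12)$, and is in P otherwise. Moreover, for every $k\ge1$ and $\frac12<\tau<1$, it is NP-hard to distinguish instances that can be covered by one center from instances that cannot be covered by $k$ centers.
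\end{theorem}

Thus, even if a single platform is acceptable to the whole electorate, we cannot efficiently find a bounded number of delegates who attract everybody, unless $\mathrm P=\mathrm{NP}$. Under a stronger assumption, we determine the necessary number of delegates up to a constant factor.

\begin{theorem}\label{thm:log}
Let $\frac12<\tau<1$, and consider instances that can be covered by one center.
\begin{itemize}
\item[(a)] A cover by $\lceil\log_2(m+1)\rceil$ centers can be found in polynomial time.
\item[(b)] There is an absolute constant $c>0$ such that no polynomial-time algorithm always finds a cover by at most $1+c\log_2m$ centers, unless every problem in NP is solvable in quasi-polynomial time.
\end{itemize}
\end{theorem}

For the maximization version, any input string used as a center gives an $n$-approximation. For $(k,\tau)=(1,\frac12)$, the better of $0^m$ and $1^m$ gives a $2$-approximation. Both guarantees are essentially best possible.

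\begin{theorem}\label{thm:approx}
For every fixed $\epsilon\in(0,1)$, \mktc\ with complete strings is NP-hard to approximate
\begin{itemize}
\item[(a)] within $2-\epsilon$ if $(k,\tau)=(1,\frac12)$, even when one center can cover all strings;
\item[(b)] within $n^{1-\epsilon}$ if $k\ge1$ and $\frac12<\tau<1$.
\end{itemize}
\end{theorem}

All our reductions are deterministic. The PCP theorem enters only in Theorem~\ref{thm:approx}(b), through the hardness of Independent Set.

The main reduction has three steps. We first encode Subset Sum by linear equations which, on a negative instance, are violated by every convex combination of a few Boolean points. We then use the minimax theorem and a rounding argument to build a short list of strings, each with its own radius, such that any $k$ centers all miss one of them. Finally, we replace the individual radii by an arbitrary threshold in $(\frac12,1)$.

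\subsection{Discussion and Related Work}

The closest work is that of \citet{DFG}, to whom the tractable cases are due. For several centers and complete strings, they reduce from the single-center problem by adding $k-1$ outliers, each too far from all other strings to share a center with them. Their construction needs a large threshold to create such distances. In our positive instances all strings share one center, and our proof does not use outliers.

The decision problem for one center is a case of Closest String, which is NP-hard \citep{FL} and has a PTAS for the radius \citep{LMW}. \citet{SSF} reduce Closest String with individual radii to the uniform version by appending a gadget to each string. Lemma~\ref{lem:radii} extends this idea to $k$ centers and to a prescribed threshold.

With one center and the radius given in the input, the maximization problem is Close to Most Strings. \citet{BLLPW} ruled out a PTAS unless $\mathrm{ZPP}=\mathrm{NP}$, and asked whether a constant-factor approximation exists, even for binary strings. Theorem~\ref{thm:approx}(b) gives a negative answer unless $\mathrm P=\mathrm{NP}$. By complementing the center, it also applies to binary Far from Most Strings, for which hardness comparable to Independent Set was known over alphabets of size at least three \citep{LLMWZ}. We borrow the use of the pairs $01$ and $10$ as neutral entries from \citet{BLLPW}; pair encodings also appear in \citet{FL} and \citet{DFG}. Amplification by tuples goes back to graph products \citep{BS}, and \citet{CNN} combine set splitting with Hadamard matrices to prove hardness of discrepancy.

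Covering a constraint satisfaction problem by several assignments was studied by \citet{GHS} and \citet{DK} for predicates of bounded arity, whereas a complete string constrains all $m$ positions. Our Lemma~\ref{lem:system} uses the standard idea of fingerprinting by primes, and its decoding of locally consistent lists is in the spirit of \citet{BK}. Lemma~\ref{lem:mixing} adapts the interval-halving algorithm of \citet{AG} for consensus halving; we use it to bound the number of possible outputs.

\section{Technical Prerequisites}

We write $x|y$ for concatenation and $\bar x$ for the complement of $x$.

\subsection{Hard Problems}

In \emph{Subset Sum}, we are given positive integers $\omega_1,\dots,\omega_N,T$ in binary and ask whether $\sum_jb_j\omega_j=T$ for some $b\in\{0,1\}^N$. In \emph{Positive 1-in-3-SAT}, we are given triples of Boolean variables and ask for an assignment making exactly one member of each triple true. Both problems are NP-complete \citep{Karp,Schaefer}. We also use the following result.

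\begin{theorem}[\citealp{Zuc}]\label{thm:is}
For every $\epsilon>0$, it is NP-hard to approximate the maximum independent set of an $N$-vertex graph within $N^{1-\epsilon}$.
\end{theorem}

\subsection{Polytopes and Sign Vectors}

Besides the minimax theorem and Carath\'eodory's theorem, we need two standard facts about vertices. A vertex of $\{u\ge0:Au=b\}$, where $A$ has $r$ rows, has at most $r$ nonzero coordinates. A vertex of a polytope cut out of $[0,1]^q$ by $r$ linear inequalities has at most $r$ coordinates outside $\{0,1\}$.

If $L$ is a power of two, the rows $h_1,\dots,h_L\in\{-1,1\}^L$ of the Sylvester--Hadamard matrix are pairwise orthogonal, and $h_1$ is the all-ones vector. In particular,
\begin{equation}\label{eq:parseval}
\sum_{i=1}^L\ip{h_i}{\phi}^2=L\|\phi\|_2^2\qquad\text{for all }\phi\in\mathbb R^L.
\end{equation}

\begin{theorem}[\citealp{ABI}]\label{thm:fourwise}
In time polynomial in $m$, one can construct a list of vectors in $\{-1,1\}^m$ such that the coordinates of a uniformly random member are uniform and four-wise independent.
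\end{theorem}

\begin{theorem}[\citealp{Erdos}]\label{thm:lo}
A sum of $r$ nonzero real numbers with independent uniform signs is zero with probability at most $\binom{r}{\lfloor r/2\rfloor}2^{-r}\le(r+1)^{-1/2}$.
\end{theorem}

\section{Complexity of \texorpdfstring{$(k,\tau)$}{(k, tau)}-\textsc{center} with Complete Strings}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:log}. We fix $\tau\in(\frac12,1)$, but keep track of the dependence on $k$, which will grow in the proof of Theorem~\ref{thm:log}.

\subsection{Individual Radii}

We start from the padding argument of \citet[Section 4.1]{DFG}.

\begin{observation}\label{obs:pad}
Consider strings of length $m_0$ and an integer $d\ge(1-\tau)m_0$. Append zeros to all strings until their length is $m=\lceil d/(1-\tau)\rceil$. A set of the padded strings can be covered by one center at threshold $\tau$ if and only if the original strings are within distance $d$ of a common center.
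\end{observation}

\begin{proof}
We have $m\ge m_0$ and $\lfloor(1-\tau)m\rfloor=d$. Appending zeros to a center preserves its distances, and truncating a center does not increase them.
\end{proof}

An \emph{instance with individual radii} is a list of pairs $(x_i,d_i)$ with $x_i\in\{0,1\}^m$ and $d_i\in\{0,\dots,m\}$. Here $y$ covers $x_i$ if $d_H(x_i,y)\le d_i$.

\begin{lemma}\label{lem:radii}
Given $k$ and an instance with individual radii consisting of $n$ strings of length $m$, we can construct in time $\mathrm{poly}(n,m,2^k)$ an instance with threshold $\tau$ consisting of $2^{O(k)}n$ strings of length $O(km)$, with the following property. For every $k'\le k$, one instance can be covered by $k'$ centers if and only if the other can. The implicit constants depend only on $\tau$.
\end{lemma}

\begin{proof}
Let $w=\lceil(k+1)/(2\tau-1)\rceil$ and $q=2w+2k$. A \emph{tail} is a string made of $q$ blocks of $m$ positions. For $i\in[n]$ and $J\subseteq[q]$ with $|J|=w$, let $f_{i,J}$ be the tail whose ones are the first $wm-d_i$ positions in the union of the blocks in $J$. Take all strings $x_i|f_{i,J}$, with the common radius $wm$. The inequality $w(2\tau-1)\ge(1-\tau)(2k+1)$ is equivalent to $wm\ge(1-\tau)(q+1)m$. By Observation~\ref{obs:pad}, it therefore suffices to analyze this instance.

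If $y$ covers $x_i$, then $y|0^{qm}$ is within distance $d_i+(wm-d_i)=wm$ of every $x_i|f_{i,J}$. This proves one direction.

Conversely, suppose that the centers $y_l|t_l$, $l\in[k']$, cover the new instance. Let $c_{l,b}$ be the number of ones in block $b$ of $t_l$. Maximize $\sum_bu_b$ over $u\in[0,1]^q$ subject to
\[
\sum_bc_{l,b}u_b\le\frac12\sum_bc_{l,b}\qquad(l\in[k']).
\]
The point $(\frac12,\dots,\frac12)$ is feasible, so the optimum is at least $q/2$. An optimal vertex has at most $k$ fractional coordinates, and hence at least $q/2-k=w$ coordinates equal to one. Let $J$ consist of $w$ of these. The blocks in $J$ contain at most half of the ones of each $t_l$, so
\[
d_H(f_{i,J},t_l)\ge wm-d_i\qquad\text{for all $i$ and $l$}.
\]
Whenever $y_l|t_l$ covers $x_i|f_{i,J}$, we thus have $d_H(x_i,y_l)\le d_i$. Hence $y_1,\dots,y_{k'}$ cover the original instance.
\end{proof}

Applying Lemma~\ref{lem:radii} to the hard instances of \citet{DFG} with threshold $\frac67$ already gives NP-hardness on the open interval. The next two subsections produce the gap between one center and $k$ centers.

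\subsection{Linear Systems}

\begin{definition}
A \emph{system} is a list of equations $\ip az=\beta$ in $M$ variables, where $a\in\{-1,0,1\}^M$ and each equation on its own has a solution in $\{0,1\}^M$. It is \emph{$(K,\gamma)$-infeasible} if, for every convex combination $z$ of $K$ points of $\{0,1\}^M$, some equation has $|\ip az-\beta|\ge\gamma$.
\end{definition}

\begin{lemma}\label{lem:system}
Given $K\ge1$ and a Subset Sum instance of encoding length $\nu$, we can construct in time $(2^K\nu)^{O(1)}$ a system and a rational $\gamma\in(0,1)$ with $1/\gamma\le(2^K\nu)^{O(1)}$ such that:
\begin{itemize}
\item[-] if the instance is positive, the system has a Boolean solution;
\item[-] if the instance is negative, the system is $(K,\gamma)$-infeasible.
\end{itemize}
\end{lemma}

Each coordinate of a convex combination of Boolean points is a subset sum of the weights. The following observation lets us split these coordinates into large and small ones.

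\begin{observation}\label{obs:gap}
For any $\lambda_1,\dots,\lambda_K\ge0$, there is $t\in\{4^{-2},4^{-3},\dots,4^{-6K-1}\}$ such that no subset sum of the $\lambda_i$ lies in $(t,4t]$.
\end{observation}

\begin{proof}
If a subset sum lies in $(t,4t]$, then $\sum_{i:\lambda_i\le4t}\lambda_i/t>1$. If this happened for all $6K$ values of $t$, we would obtain
\[
6K<\sum_{i=1}^K\ \sum_{t:\,\lambda_i\le4t}\frac{\lambda_i}{t}\le K\Big(4+1+\frac14+\cdots\Big)=\frac{16K}{3},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Let $D=2^K$, and let $\ell$ be the least integer with $2^\ell>T+\sum_j\omega_j$. Let $P$ consist of the first $(2D^2N+1)\ell$ primes, and let $p_{\max}$ be the largest. Then $p_{\max}$ is polynomial in $D$ and $\nu$. Set $\gamma=4^{-6K-1}/p_{\max}$. A \emph{modulus} is a prime in $P$ or a product of two distinct primes in $P$.

\medskip\noindent\emph{Construction.}
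For every modulus $Q$ and $s\in\mathbb Z_Q$, introduce variables $u(Q,j,s)$ for $0\le j\le N$, and $v(Q,j,s,b)$ for $j\in[N]$ and $b\in\{0,1\}$. An integer in the place of $s$ is read modulo $Q$. We impose the boundary equations
\begin{equation}\label{eq:boundary}
u(Q,0,0)=1,\qquad u(Q,0,s)=0\ \ (s\not\equiv0),\qquad u(Q,N,s)=0\ \ (s\not\equiv T).
\end{equation}
For all $j\in[N]$, all moduli $Q$, all distinct $p,q\in P$, and all $s$ and $b$, we impose the relations
\begin{align}
u(Q,j-1,s)&=v(Q,j,s,0)+v(Q,j,s,1),\label{eq:out}\\
u(Q,j,s)&=v(Q,j,s,0)+v(Q,j,s-\omega_j,1),\label{eq:in}\\
v(p,j,s,b)&=\sum_{s'\in\mathbb Z_{pq}:\ s'\equiv s\ (\mathrm{mod}\ p)}v(pq,j,s',b),\label{eq:marginal}\\
u(p,0,0)&=\sum_{s\in\mathbb Z_p}u(p,j,s).\label{eq:total}
\end{align}
Each relation has the form $z_0=z_1+\dots+z_r$, with distinct variables and $2\le r\le p_{\max}$. We enter it in the system as the chain of equations
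\[
w_i=w_{i-1}+z_i\qquad(i=2,\dots,r),
\]
where $w_1$ stands for $z_1$, $w_r$ stands for $z_0$, and $w_2,\dots,w_{r-1}$ are new variables. The system has the claimed size.

\medskip\noindent\emph{Positive instances.}
Given a solution $b_1,\dots,b_N$, let $S_j=\sum_{i\le j}b_i\omega_i$. Let $u(Q,j,s)$ be the indicator of $S_j\equiv s\pmod Q$. Let $v(Q,j,s,b)$ be the indicator that $S_{j-1}\equiv s\pmod Q$ and $b_j=b$. All of \eqref{eq:boundary}--\eqref{eq:total} hold. At most one summand in each relation is $1$, so the partial sums $w_i$ are Boolean too.

\medskip\noindent\emph{Negative instances.}
Suppose that a convex combination of $K$ Boolean points satisfies every equation with error less than $\gamma$. We show that the instance is positive. The variables are nonnegative and take at most $D$ distinct values. Choose $t$ by Observation~\ref{obs:gap}, so that $p_{\max}\gamma\le t\le\frac1{16}$. Each variable is either \emph{light}, with value at most $t$, or \emph{heavy}, with value greater than $4t$. We have three properties.
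\begin{itemize}
\item[(H1)] A variable required to be $1$ is heavy, and a variable required to be $0$ is light.
\item[(H2)] In each relation, $z_0$ is heavy if and only if at least one summand is heavy.
\item[(H3)] In each relation, at most $D$ summands are heavy.
\end{itemize}
Property (H1) is immediate. For (H2), consider $w_i=w_{i-1}+z_i$. If both terms on the right are light, then $w_i<3t$, so $w_i$ is light. If one is heavy, then $w_i>3t$, so $w_i$ is heavy. Now use induction along the chain. For (H3), if $i<i'$ and $z_{i'}$ is heavy, then $w_{i'}-w_i\ge z_{i'}-r\gamma>0$. Thus the values $w_i$ at the heavy summands are distinct, and there are at most $D$ of them.

We claim that for each $j\in\{0,\dots,N\}$ there are a nonempty set $L_j$ of at most $D$ subset sums of $\omega_1,\dots,\omega_j$, and a set $P_j\subseteq P$ with $|P_j|\ge|P|-2D^2\ell j$, such that:
\begin{itemize}
\item[(i)] the elements of $L_j$ are distinct modulo every prime in $P_j$;
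\item[(ii)] for every modulus $Q$ whose prime factors lie in $P_j$, the variable $u(Q,j,s)$ is heavy if and only if $s\equiv\sigma\pmod Q$ for some $\sigma\in L_j$.
\end{itemize}
For $j=0$, take $L_0=\{0\}$ and $P_0=P$, and use (H1).

Assume the claim for $j-1$. For every modulus $Q$ whose prime factors lie in $P_{j-1}$, put
\[
A_Q=\{(\sigma,b)\in L_{j-1}\times\{0,1\}:\ v(Q,j,\sigma,b)\text{ is heavy}\}.
\]
By \eqref{eq:out}, (H2) and (ii), the set $A_Q$ is nonempty, and
\begin{equation}\label{eq:origin}
v(Q,j,s,b)\text{ is heavy}\iff s\equiv\sigma\pmod Q\ \text{ for some $\sigma$ with }(\sigma,b)\in A_Q.
\end{equation}
Let $p,q\in P_{j-1}$ be distinct. Relation \eqref{eq:marginal} and (H2) give $A_{pq}\subseteq A_p$. Conversely, let $(\sigma,b)\in A_p$. By \eqref{eq:marginal}, (H2) and \eqref{eq:origin}, there is $(\sigma',b)\in A_{pq}$ with $\sigma'\equiv\sigma\pmod p$, and (i) forces $\sigma'=\sigma$. Hence $A_p=A_{pq}$, and likewise $A_q=A_{pq}$. All the sets $A_Q$ are therefore equal to one set $A$. Define
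\[
L_j=\{\sigma+b\omega_j:(\sigma,b)\in A\}.
\]
This is a nonempty set of at most $2D$ subset sums. Obtain $P_j$ from $P_{j-1}$ by deleting the primes that divide a difference of two distinct elements of $L_j$. Each difference is less than $2^\ell$ in absolute value and so has fewer than $\ell$ prime factors. We thus delete at most $\binom{2D}{2}\ell\le2D^2\ell$ primes, and (i) holds. Property (ii) follows from \eqref{eq:in}, (H2) and \eqref{eq:origin}. Finally, $|P_j|\ge\ell$, and for any $p\in P_j$ exactly $|L_j|$ summands of \eqref{eq:total} are heavy. By (H3), $|L_j|\le D$. This proves the claim.

Take any $\sigma\in L_N$. By (ii), \eqref{eq:boundary} and (H1), every prime in $P_N$ divides $\sigma-T$. Since $|P_N|\ge\ell$ and $|\sigma-T|<2^\ell$, we conclude that $\sigma=T$.
\end{proof}

\subsection{From Systems to Strings}

The minimax theorem will give us a random string that is, in expectation, too far from each of $k$ centers. We need a single string with this property, taken from a short list that is fixed before the centers are chosen. The next lemma supplies such a list.

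\begin{lemma}\label{lem:mixing}
Let $R=2^\rho$ and $k\ge1$. There is a family $\mathcal F$ of at most $(k+2)^{2k(\rho+1)}$ maps $[R]\to[k+1]$, constructible in time polynomial in this bound, with the following property. For all vectors $\mathbf v_{c,t}\in[-W,W]^k$, where $c\in[R]$ and $t\in[k+1]$, and every probability vector $\theta$ on $[k+1]$, some $f\in\mathcal F$ satisfies
\[
\Big\|\sum_{c}\mathbf v_{c,f(c)}-\sum_{c}\sum_t\theta_t\mathbf v_{c,t}\Big\|_\infty\le2kW.
\]
\end{lemma}

\begin{proof}
Consider the following procedure for coloring $[R]$ with $k+1$ colors. Initially $[R]$ is the only \emph{active} interval. In each of $\rho$ rounds, split every active interval into halves. Leave at most $k$ of the halves active, and give each other half a single color. After the last round, color the at most $k$ remaining singletons. Let $\mathcal F$ consist of all possible outcomes. There are at most $(k+2)^{2k}$ choices in each round and at most $(k+1)^k$ at the end, which gives the bounds on size and time.

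Given the vectors and $\theta$, we run the procedure while maintaining a probability vector $\theta^I$ on each active interval $I$ such that
\begin{equation}\label{eq:invariant}
\sum_{c\text{ colored}}\mathbf v_{c,f(c)}+\sum_{I\text{ active}}\sum_t\theta^I_t\sum_{c\in I}\mathbf v_{c,t}
=\sum_c\sum_t\theta_t\mathbf v_{c,t}.
\end{equation}
Initially $\theta^{[R]}=\theta$. When the intervals are split, both halves inherit the vector of their parent. Suppose that there are $g$ halves. The nonnegative weights $\theta^I_t$ satisfying the $g$ normalizations and the $k$ equations \eqref{eq:invariant} form a nonempty polytope. Move to a vertex, which has at most $g+k$ nonzero weights. Every half has a nonzero weight, so at most $k$ halves have more than one. Keep those active, and give each other half the color on which its weight is concentrated. This preserves \eqref{eq:invariant}.

At the end, coloring a singleton arbitrarily changes each coordinate of the left side by at most $2W$, and there are at most $k$ singletons.
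\end{proof}

\begin{lemma}\label{lem:strings}
Consider a system with $E$ equations and $M$ variables, an integer $k\geq1$, and a rational $\gamma\in(0,1)$. Let $R$ be the least power of two with $R\ge E(4kM/\gamma)^2$. In time $R^{O(k\log(k+1))}$, we can construct an instance with individual radii and string length $2MR$ such that:
\begin{itemize}
\item[-] if the system has a Boolean solution, one center covers the instance;
\item[-] if the system is $(2k,\gamma)$-infeasible, no $k$ centers cover the instance.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{test} is a pair $\pi=(x,r)$ with $x\in\{0,1\}^{2M}$ and $r\in\{0,\dots,2M\}$. Its \emph{excess} on $y\in\{0,1\}^{2M}$ is
\[
e(\pi,y)=d_H(x,y)-r\in[-2M,2M].
\]
The test $-\pi=(\bar x,2M-r)$ has excess $-e(\pi,y)$.

Each equation $\ip az=\beta$ gives two tests $\pi=(x,r)$ and $\pi'=(x',r)$. The $j$th pair of positions is $00$ in both strings if $a_j=1$, and $11$ in both if $a_j=-1$. If $a_j=0$, it is $01$ in $x$ and $10$ in $x'$. The radius is
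\[
r=2\beta+2|\{j:a_j=-1\}|+|\{j:a_j=0\}|.
\]
For $z\in\{0,1\}^M$, let $\hat z$ be the string obtained by writing each bit twice. For $y\in\{0,1\}^{2M}$, let $\mu(y)\in[0,1]^M$ be the vector of averages of its pairs. Adding up the contributions of the pairs gives
\begin{align}
e(\pi,\hat z)=e(\pi',\hat z)&=2(\ip az-\beta),\label{eq:honest}\\
e(\pi,y)+e(\pi',y)&=4(\ip a{\mu(y)}-\beta).\label{eq:average}
\end{align}
Since the equation has a Boolean solution, \eqref{eq:honest} also shows that $r\in\{0,\dots,2M\}$. Let $X$ be the list of these $2E$ tests.

\medskip\noindent\emph{Construction.}
A \emph{pattern} is a sequence $g=(g_1,\dots,g_R)$ of tests. It represents the concatenation of their strings, with the sum of their radii as its radius. Thus a center $y=y_1|\cdots|y_R$ covers $g$ exactly when $e(g,y):=\sum_ce(g_c,y_c)\le0$.

Let $h_1,\dots,h_R$ be the Hadamard rows of length $R$. The \emph{basic patterns} are the $4ER$ sequences
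\[
(s\,h_{i,1}\,\pi,\ \dots,\ s\,h_{i,R}\,\pi),\qquad \pi\in X,\quad i\in[R],\quad s\in\{-1,1\}.
\]
For every tuple $(g^1,\dots,g^{k+1})$ of basic patterns and every $f$ in the family $\mathcal F$ of Lemma~\ref{lem:mixing}, the instance contains the pattern
\begin{equation}\label{eq:mixed}
\big(g^{f(1)}_1,\ \dots,\ g^{f(R)}_R\big).
\end{equation}
There are $(4ER)^{k+1}|\mathcal F|=R^{O(k\log(k+1))}$ such patterns.

If $z$ is a Boolean solution, then by \eqref{eq:honest} all tests in $X$ and their negatives have excess zero on $\hat z$. Hence $\hat z|\cdots|\hat z$ covers the instance.

\medskip\noindent\emph{Infeasible systems.}
Assume that the system is $(2k,\gamma)$-infeasible, and fix centers $y^1,\dots,y^k$, with $y^l=y^l_1|\cdots|y^l_R$. Let $\lambda$ be any probability vector on $[k]$, and put
\[
\phi_\pi(c)=\sum_l\lambda_l\,e(\pi,y^l_c)\qquad(\pi\in X,\ c\in[R]).
\]
Each $\mu(y^l_c)$ is the average of two Boolean points. Therefore $\sum_l\lambda_l\mu(y^l_c)$ is a convex combination of $2k$ Boolean points, and violates some equation by at least $\gamma$. By \eqref{eq:average}, for every $c$ there is a test $\pi\in X$ with $|\phi_\pi(c)|\ge2\gamma$. Averaging over $X$, we find a single test $\pi$ with
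\[
\|\phi_\pi\|_2^2\ge\frac{4\gamma^2R}{2E}\ge32k^2M^2.
\]
By \eqref{eq:parseval}, some $i$ has $|\ip{h_i}{\phi_\pi}|\ge\|\phi_\pi\|_2\ge5kM$. Choosing the sign $s$ accordingly gives a basic pattern $g$ with $\sum_l\lambda_le(g,y^l)\ge5kM$.

This holds for every $\lambda$. By the minimax theorem, there is a distribution on basic patterns whose expected excess on each of the $k$ centers is at least $5kM$. By Carath\'eodory's theorem in $\mathbb R^k$, we may take it to be supported on $g^1,\dots,g^{k+1}$, with probabilities $\theta_1,\dots,\theta_{k+1}$. Apply Lemma~\ref{lem:mixing} with $W=2M$ to the vectors
\[
\mathbf v_{c,t}=\big(e(g^t_c,y^1_c),\ \dots,\ e(g^t_c,y^k_c)\big).
\]
For the resulting map $f$, the pattern \eqref{eq:mixed} has excess at least $5kM-4kM>0$ on every center. It belongs to the instance and is not covered.
\end{proof}

\subsection{One Center versus Many}

We can now assemble the reduction.

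\begin{lemma}\label{lem:reduction}
There is an absolute constant $C$ such that the following holds for every fixed $\tau\in(\frac12,1)$. Given $k\geq1$ and a Subset Sum instance of encoding length $\nu$, we can construct in time $(2^k\nu)^{O(k\log(k+1))}$ an instance with threshold $\tau$ and string length $m=O((2^k\nu)^C)$. If the Subset Sum instance is positive, one center covers all strings. Otherwise, no $k$ centers do. The constants implicit in $O(\cdot)$ may depend on $\tau$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:system} with $K=2k$, then Lemma~\ref{lem:strings}, and then Lemma~\ref{lem:radii}. The quantities $M$, $E$, $1/\gamma$ and $R$ are bounded by a power of $2^k\nu$ that does not depend on $\tau$, and the final length is $O(kMR)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in NP is clear. For fixed $k$ and $\frac12<\tau<1$, the reduction of Lemma~\ref{lem:reduction} runs in polynomial time, which proves both hardness statements in this range. Hardness for $(k,\tau)=(1,\frac12)$ is due to \citet{FL}, and also follows from Lemma~\ref{lem:half} below.

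In the remaining cases, even \mktc\ is solvable in polynomial time. For $k=1$ and $0<\tau<\frac12$, this is proved by \citet[Section 4.1]{DFG}. For $\tau=0$, any center covers everything. For $k\ge2$ and $\tau\le\frac12$, the centers $0^m$ and $1^m$ cover everything. For $\tau=1$, the $k$ most frequent strings are optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
(a) Let $d=\lfloor(1-\tau)m\rfloor$. For $p\in[0,1]^m$, put $\Delta_i(p)=\sum_j|x_{i,j}-p_j|$. This function is affine on the cube and equals $d_H(x_i,p)$ at Boolean points. Since one center suffices, linear programming finds $p\in[0,1]^m$ with $\Delta_i(p)\le d$ for all $i$.

Let $b=\lceil\log_2(m+1)\rceil$ and $B=2^b-1\ge m$. Round each $p_j$ to a nearest multiple $p'_j$ of $1/B$. Then $\Delta_i(p')\le d+m/(2B)\le d+\frac12$. For $l=0,\dots,b-1$, let the $j$th bit of $y_l$ be the coefficient of $2^l$ in the binary expansion of $Bp'_j$. We have
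\[
p'=\sum_{l=0}^{b-1}\frac{2^l}{B}\,y_l,
\]
which is a convex combination. For each $i$, some $l$ therefore satisfies $d_H(x_i,y_l)\le d+\frac12$. Distances are integers, so $y_l$ covers $x_i$.

(b) Let $c=1/(3C)$, with $C$ from Lemma~\ref{lem:reduction}, and apply that lemma with $k=1+\lceil\log_2\nu\rceil$. For large $\nu$ we have $m\le\nu^{3C}$, and so $1+c\log_2m\le k$. Run the supposed algorithm on the resulting instance, stopping it if it exceeds its time bound, and accept if it returns a valid cover by at most $k$ centers. We accept exactly the positive instances of Subset Sum, in total time $\nu^{O(\log\nu\log\log\nu)}$.
\end{proof}

\section{Hardness of Approximation}

We turn to Theorem~\ref{thm:approx}. In this section we use the alphabet $\{-1,1\}$, so that strings of length $m$ satisfy $\ip xy=m-2d_H(x,y)$.

\subsection{Majority Threshold}

At $\tau=\frac12$, a center $y$ covers $x$ exactly when $\ip xy\ge0$. If an instance is closed under negation, a center can only cover substantially more than half of it by being orthogonal to many strings. We show that orthogonality is hard to achieve.

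\begin{lemma}\label{lem:half}
Let $\tau=\frac12$. For every fixed $\delta>0$, it is NP-hard to distinguish instances that one center covers from instances in which every center covers at most $(\frac12+\delta)n$ strings.
\end{lemma}

\begin{proof}
Take an instance of Positive 1-in-3-SAT. Add one common new variable to every triple, and list each resulting quadruple twice. The instance is satisfiable if and only if some $\pm1$ assignment makes every quadruple sum to zero. Indeed, we may negate all values so that the new variable is $+1$, and then exactly one other member of each quadruple is $+1$.

Create a position for each occurrence of a variable, and let $m_0$ be their number. We form three groups of homogeneous equations in $y\in\{-1,1\}^{m_0}$. The first group says that the four positions of each quadruple sum to zero. Every variable has an even number of occurrences $o_1,\dots,o_{2r}$. The second group contains the equations $y_{o_{2i-1}}-y_{o_{2i}}=0$, and the third contains $y_{o_{2i}}-y_{o_{2i+1}}=0$, for $i\in[r]$ and with $o_{2r+1}=o_1$. The equations have a common solution exactly when the instance is satisfiable. Within each group, their supports partition the positions.

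Let $\mathcal S$ be the list from Theorem~\ref{thm:fourwise} for length $m_0$, together with the negations of its members. For each group, with coefficient vectors $a_1,a_2,\dots$, and each $s\in\mathcal S$, form the string $\sum_is_ia_i\in\{-1,1\}^{m_0}$. Let $X$ be the list of these strings; it is closed under negation. A solution of the equations is orthogonal to all of $X$.

Suppose instead that $y$ violates an equation in some group. For this group and a uniform $s\in\mathcal S$, put $Z=\sum_is_i\ip{a_i}y$. Four-wise independence gives $\mathbb E[Z^2]>0$ and $\mathbb E[Z^4]\le3\,\mathbb E[Z^2]^2$. By the Cauchy--Schwarz inequality,
\[
\Pr[Z\ne0]\ge\frac{\mathbb E[Z^2]^2}{\mathbb E[Z^4]}\ge\frac13.
\]
Hence $y$ is not orthogonal to at least a $\frac19$-fraction of $X$.

The final instance consists of all $|X|^R$ concatenations of $R$ members of $X$, where $R=\lceil9/\delta^2\rceil$. If the equations have a solution, its $R$-fold repetition covers every string. Otherwise, fix any center $y_1|\cdots|y_R$. Its inner product with a uniformly random input string is a sum $Z_1+\dots+Z_R$ of independent symmetric random variables, each nonzero with probability at least $\frac19$. Let $V$ be the number of nonzero terms. It stochastically dominates a binomial variable with parameters $R$ and $\frac19$, so $\mathbb E[1/(V+1)]\le9/(R+1)$. Conditioning on $|Z_1|,\dots,|Z_R|$ and applying Theorem~\ref{thm:lo} and Jensen's inequality, we get
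\[
\Pr[Z_1+\dots+Z_R=0]\le\mathbb E\big[(V+1)^{-1/2}\big]\le\frac3{\sqrt{R+1}}\le\delta.
\]
By symmetry, the sum is nonnegative with probability at most $\frac12+\frac\delta2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Apply Lemma~\ref{lem:half} with $\delta>0$ such that $\frac12+\delta<1/(2-\epsilon)$.
\end{proof}

\subsection{Larger Thresholds}

For $\tau>\frac12$, we represent each small independent set of a graph by a string. The blocks about which a string should say nothing are filled with a Hadamard row. Different strings receive different rows, so a center can profit substantially from these blocks on only a few strings.

\begin{lemma}\label{lem:graph}
Fix $\tau\in(\frac12,1)$ and an integer $t\ge1$. Given a graph $G$ on $[N]$ with independence number $\alpha$, let $B=\lceil2N/(2\tau-1)\rceil$. In polynomial time we can construct an instance with threshold $\tau$ and $n\le N^t$ strings such that:
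\begin{itemize}
\item[-] some center covers at least $\alpha^t$ strings;
\item[-] from any center $y$ we can compute in polynomial time an independent set $S$ such that $y$ covers at most $|S|^t+B^2$ strings.
\end{itemize}
\end{lemma}

\begin{proof}
There is one string for every tuple $U\in[N]^t$, with repetitions allowed, whose entries form an independent set. Define $a_U\in\{-1,0,1\}^B$ as follows. Among the first $N$ coordinates, put $+1$ on the members of $U$, $-1$ on their neighbors, and $0$ elsewhere. Among the remaining $B-N\ge N$ coordinates, put just enough entries $+1$ to bring the total number of nonzero entries to $N$, and set the rest to $0$.

Let $L$ be the least power of two greater than $n$. Assign to the tuples distinct Hadamard rows $h_U$ of length $L$, none of them the all-ones row. The string $x_U$ has $B$ blocks of length $L$. Block $j$ is constantly $a_{U,j}$ if $a_{U,j}\ne0$, and equals $h_U$ otherwise. We use the radius $d=(B-N)L/2$, so that $y$ covers $x_U$ exactly when $\ip{x_U}y\ge NL$. Since $N\le(2\tau-1)B$, we have $d\ge(1-\tau)BL$. Observation~\ref{obs:pad} thus converts the instance to threshold $\tau$, and it suffices to analyze centers of length $BL$.

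For a center $y$, let $z_j\in[-1,1]$ be its average on block $j$. Let $\xi_U$ be obtained from $x_U$ by replacing the constant blocks with zeros. Then
\begin{equation}\label{eq:split}
\ip{x_U}y=L\ip{a_U}z+\ip{\xi_U}y.
\end{equation}

Given a maximum independent set $I$, let $y$ be $-1$ on the blocks indexed by $[N]\setminus I$ and $+1$ on all other blocks. Each $h_U$ sums to zero, so $\ip{\xi_U}y=0$. For $U\in I^t$ we have $\ip{a_U}z=N$. Hence $y$ covers at least $\alpha^t$ strings.

Now let $y$ be arbitrary, and define
\[
S=\{v\in[N]:\ z_v>0,\text{ and }z_u<0\text{ for every neighbor $u$ of $v$}\}.
\]
This set is independent. The vectors $\xi_U$ are pairwise orthogonal, because they are so on each block. Also $\|\xi_U\|_2^2\le BL=\|y\|_2^2$. Bessel's inequality gives
\[
\sum_U\ip{\xi_U}y^2\le(BL)^2,
\]
so at most $B^2$ tuples have $\ip{\xi_U}y\ge L$. For any other tuple whose string is covered, \eqref{eq:split} yields $\ip{a_U}z>N-1$. This inner product is a sum of $N$ terms, each at most $1$, so all of them are positive. It follows that $U\in S^t$.
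\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Apply Lemma~\ref{lem:graph} with $t=\lceil6/\epsilon\rceil$. An $n^{1-\epsilon}$-approximation returns $k$ centers covering at least $\alpha^t/N^{t(1-\epsilon)}$ strings. Compute the independent set $S$ associated with the center that covers the most strings, replacing $S$ by a single vertex if it is empty. Then
\[
2B^2|S|^t\ge|S|^t+B^2\ge\frac{\alpha^t}{kN^{t(1-\epsilon)}}.
\]
For large $N$ we have $2kB^2\le N^3$, and therefore $|S|\ge\alpha/N^{1-\epsilon+3/t}\ge\alpha/N^{1-\epsilon/2}$. By Theorem~\ref{thm:is}, finding such a set is NP-hard.
\end{proof}

\section{Discussion and Future Work}

For complete strings, the decision problem and the approximability of the maximization problem are now classified for every fixed pair $(k,\tau)$. Since complete strings are a special case, all our lower bounds also hold when entries may be missing. The algorithm of Theorem~\ref{thm:log}(a) extends to that setting as well, by summing over the known entries in $\Delta_i$ and giving each string its own radius.

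Two questions remain about instances that one center can cover. First, Theorem~\ref{thm:log}(b) is tight in terms of the length $m$, but its reduction produces quasi-polynomially many strings. We do not know whether a logarithmic lower bound holds in terms of $n$, or under the weaker assumption $\mathrm P\ne\mathrm{NP}$. Second, Theorem~\ref{thm:main} shows that $k$ efficiently computed centers must sometimes leave a string uncovered, and it would be interesting to determine, for $k\ge2$, the largest fraction of the strings that they can be guaranteed to cover.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1986)]{ABI}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{Journal of Algorithms}, 7(4), 1986.

\bibitem[Alon and Graur(2020)]{AG}
N.~Alon and A.~Graur.
Efficient splitting of measures and necklaces.
arXiv:2006.16613, 2020.

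\bibitem[Barto and Kozik(2022)]{BK}
L.~Barto and M.~Kozik.
Combinatorial gap theorem and reductions between promise CSPs.
In \emph{SODA}, 2022.

\bibitem[Berman and Schnitger(1992)]{BS}
P.~Berman and G.~Schnitger.
On the complexity of approximating the independent set problem.
\emph{Information and Computation}, 96(1), 1992.

\bibitem[Boucher et~al.(2013)]{BLLPW}
C.~Boucher, G.~M. Landau, A.~Levy, D.~Pritchard, and O.~Weimann.
On approximating string selection problems with outliers.
\emph{Theoretical Computer Science}, 498, 2013. arXiv:1202.2820.

\bibitem[Charikar et~al.(2011)]{CNN}
M.~Charikar, A.~Newman, and A.~Nikolov.
Tight hardness results for minimizing discrepancy.
In \emph{SODA}, 2011.

\bibitem[Dargaj et~al.(2026)]{DFG}
J.~Dargaj, A.~Filos-Ratsikas, and P.~W. Goldberg.
Binary $k$-center under a hard threshold with applications to delegated voting.
arXiv:2609.35386, 2026.

\bibitem[Dinur and Kol(2013)]{DK}
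I.~Dinur and G.~Kol.
Covering CSPs.
In \emph{CCC}, 2013.

\bibitem[Erd\H{o}s(1945)]{Erdos}
P.~Erd\H{o}s.
On a lemma of Littlewood and Offord.
\emph{Bulletin of the American Mathematical Society}, 51, 1945.

\bibitem[Frances and Litman(1997)]{FL}
M.~Frances and A.~Litman.
On covering problems of codes.
\emph{Theory of Computing Systems}, 30(2), 1997.

\bibitem[Guruswami et~al.(2002)]{GHS}
V.~Guruswami, J.~H{\aa}stad, and M.~Sudan.
Hardness of approximate hypergraph coloring.
\emph{SIAM Journal on Computing}, 31(6), 2002.

\bibitem[Karp(1972)]{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, 1972.

\bibitem[Lanctot et~al.(2003)]{LLMWZ}
J.~K. Lanctot, M.~Li, B.~Ma, S.~Wang, and L.~Zhang.
Distinguishing string selection problems.
\emph{Information and Computation}, 185(1), 2003.

\bibitem[Li et~al.(2002)]{LMW}
M.~Li, B.~Ma, and L.~Wang.
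On the closest string and substring problems.
\emph{Journal of the ACM}, 49(2), 2002.

\bibitem[Schaefer(1978)]{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{STOC}, 1978.

\bibitem[Soheil et~al.(2025)]{SSF}
F.~Soheil, K.~Simonov, and T.~Friedrich.
Binary $k$-center with missing entries: Structure leads to tractability.
arXiv:2503.01445, 2025.

\bibitem[Zuckerman(2007)]{Zuc}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number.
\emph{Theory of Computing}, 3, 2007.

\end{thebibliography}
\end{document}
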